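\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\U}{\mathcal U}
\newcommand{\tI}{\hat\tau^{\mathrm I}}
\newcommand{\hP}{{\widehat P}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pr}{pr}

\title{\bf Efficient Fusion of Individual Data and Summary Statistics That Are Not Asymptotically Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an internal study supplies individual data and an external study supplies only the output of a known algorithm. Existing efficiency bounds for combining the two require that output to be regular and asymptotically linear, which fails even for nearest-neighbor matching. We derive the exact local asymptotic minimax bound for a general class of stable algorithms, with no condition on their bias or consistency. The bound involves the higher-order Hoeffding components of the summary, weighted by powers of the ratio of the external to the internal sample size. The number of components that enter is determined by the accuracy with which the data distribution is known, or by its H\"older smoothness. We construct data-fused estimators that attain the bound. The bound reveals an efficiency paradox that no estimator can resolve: beyond an explicit size, enlarging the external study reduces the best possible gain. Without smoothness assumptions, a nearest-neighbor summary can improve efficiency if the external study is less than twice as large as the internal study, and cannot if it is more than twice as large.
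\end{abstract}

{\it Keywords:} Algorithmic stability; Data fusion; Efficiency bound; Hoeffding decomposition.

\section{Introduction}

Suppose an investigator holds the records of one study, and a second study of the same population can release only a few numbers. Qin (2000) and Chatterjee et al.\ (2016) used such numbers as constraints on the internal likelihood. Zhang et al.\ (2020) showed that ignoring their sampling error can make inference worse, and repaired this in parametric models. Hu, Wang, Li and Miao (2022) then obtained the semiparametric efficiency bound for a general functional, together with an estimator that attains it. Parallel theories cover external individual data (Li and Luedtke, 2023; Graham et al., 2024; Xu et al., 2026).

The bound of Hu et al.\ (2022) assumes that the summary is a regular and asymptotically linear (RAL) estimator, and they leave the use of fitted curves and trained models open. Even one number computed from a flexible fit may violate their assumption in two ways. Its bias may exceed its standard error, and interactions between records may contribute to its variance at first order. Both happen for nearest-neighbor matching (Abadie and Imbens, 2006). Dai and Shao (2026) incorporate external machine learning predictions, but take their bias and noise to be negligible on the scale of the internal study. Adaptive procedures (Hu et al., 2022; Tang et al., 2026) protect against a biased external estimate by down-weighting it. These works do not determine how much information such a summary carries.

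In this paper, we answer that question for stable algorithms. Let $n$ and $m$ be the internal and external sample sizes, with $m/n\to\rho$. Let $V_k$ be the part of the asymptotic variance of the summary that is due to interactions among $k$ records, and let $\Sigma_1=\sum_kV_k$. We show that the efficiency bound is
\begin{equation}\label{BK}
B_K=\Sigma_{\phi\phi}-\Sigma_{\phi\eta}\Big(\Sigma_1/\rho+\sum_{k=1}^K\rho^{k-1}V_k\Big)^{-1}\Sigma_{\phi\eta}^\T .
\end{equation}
Here $\Sigma_{\phi\phi}$ is the bound for the internal data alone, and $\Sigma_{\phi\eta}$ is the covariance between the influence function of the target and the linear part of the summary. If the distribution is known up to a relative error $\delta_n$, then $K$ is determined by $n^{-1/(2K)}\ll\delta_n\ll n^{-1/(2K+2)}$. If it has a density of H\"older smoothness $s$ in $d$ dimensions, then $K$ is determined by $d/(2K+2)<s<d/(2K)$. The lower bound applies to all estimators, and we attain it. The formula of Hu et al.\ (2022) is the case $K=1$, in which the gain increases with $\rho$. As soon as a higher-order term enters, the gain eventually decreases to zero.

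Several ingredients come from earlier work. Comparing a biased statistic with its own expectation is the idea of indirect inference (Gouri\'eroux et al., 1993). Our bias corrections are $U$-statistics of the kind used in the theory of higher-order influence functions (Robins et al., 2008). Neighborhoods defined by the accuracy of a pilot estimator follow Balakrishnan et al.\ (2023). The threshold $d/4$, random sign perturbations and priors with prescribed moments are familiar from the study of minimax rates (Bickel and Ritov, 1988; Birg\'e and Massart, 1995; Lepski et al., 1999). Here the rate is always $n^{-1/2}$, and the problem is to find the constant for an unspecified algorithm. Our main step is to approximate any stable summary by a polynomial on a hypergraph of bounded degree, and to build a least favorable family of mixtures from the matchings of that hypergraph.

Section 2 reviews the first-order theory. Section 3 gives the bound and the efficient estimators, and Section 4 treats H\"older models. Section 5 describes the paradox and computes the bound for nearest neighbors. Section 6 discusses the scope of the results. The proofs are in the Supplementary Material.

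{\bf Notation.} We write $(m)_k=m(m-1)\cdots(m-k+1)$ and $Qg=\int g\,dQ$. For a symmetric function $g$ of $k$ arguments, $U_n(g)$ is its average over all $k$-tuples of distinct records in a sample of size $n$. We call $g$ canonical under $Q$ if it integrates to zero in each argument.

\section{The First-Order Theory}

Let $Z_1,\ldots,Z_n,W_1,\ldots,W_m$ be independent draws from a distribution $Q$ on a standard Borel space $\mathcal Z$, with $m/n\to\rho\in(0,\infty)$. We observe $Z_1,\ldots,Z_n$ and
\[
\tilde\beta=b_m(W_1,\ldots,W_m)\in\mathbb R^q,
\]
where $b_m$ is a known, bounded, symmetric and measurable function. It may use only some of the variables in each record. The parameter of interest is $\tau(Q)\in\mathbb R^p$.

Suppose $\tilde\beta$ is RAL for a functional $\beta(Q)$, with asymptotic variance $\Sigma_1$. Let $\phi$ and $\eta$ be the efficient influence functions of $\tau$ and $\beta$. Under a regularity condition on the density of $\tilde\beta$, Theorem 2 of Hu et al.\ (2022) gives the bound
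\begin{equation}\label{old}
E(\phi\phi^\T)-E(\phi\eta^\T)\{\Sigma_1/\rho+E(\eta\eta^\T)\}^{-1}E(\eta\phi^\T).
\end{equation}
It is attained by correcting an internal estimator of $\tau$ with the difference between the internal and external estimators of $\beta$. The next example falls outside this theory.

\begin{example}\label{nn}
Let $Z=(X,Y)\in[0,1]^d\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$ is finite and has at least two elements. The external study standardizes the outcome to a reference population by matching. It reports
\[
\tilde\beta=\int_{[0,1]^d}w(x)\,Y_{(x)}\,dx ,
\]
where $w\not\equiv0$ is a known continuous weight and $Y_{(x)}$ is the outcome of the external record nearest to $x$, with ties averaged.
\end{example}

For such a summary, the natural replacement for $\beta(Q)$ is
\[
\beta_m(Q)=E_Q(\tilde\beta),
\]
for which $\tilde\beta$ is unbiased by definition. This functional changes with $m$, and it can respond nonlinearly to features of $Q$ on sets of probability $1/m$. Fixed parametric submodels do not capture those features. We therefore work with minimax risk over shrinking neighborhoods.

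\section{Efficiency Theory for Stable Summary Statistics}

\subsection{Assumptions and Variance Components}

Fix a nonatomic distribution $P$ and let
\[
\U(\delta)=\{Q:\|dQ/dP-1\|_\infty\le\delta\}.
\]
A sequence $Q_n$ is \emph{local} if $Q_n\in\U(\delta_n)$ for some $\delta_n\to0$. For $S\subset\{1,\ldots,k\}$, let $W^S$ be the external sample with $W_i$ replaced by $z_i$ for each $i\in S$. The interaction among $k$ records is
\[
D_k(z_1,\ldots,z_k)=\sum_{S\subset\{1,\ldots,k\}}(-1)^{k-|S|}b_m(W^S).
\]

\begin{assumption}[Stability]\label{stab}
There are $\delta_0\in(0,1/2)$ and constants $C_k$ such that, for all $1\le l\le k\le m$, $Q\in\U(\delta_0)$ and $z_1,\ldots,z_l$,
\[
E_Q\|D_1(z_1)\|^2\le \frac{C_1}{m^2},\qquad
\int E_Q\|D_k(z_1,\ldots,z_k)\|\,dP(z_{l+1})\cdots dP(z_k)\le\frac{C_k}{m^{k-l+1}} .
\]
\end{assumption}

\begin{assumption}[Resolution]\label{res}
For every $\epsilon>0$ there are partitions of $\mathcal Z$ into $O(m)$ cells such that, for all large $m$,
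\[
m^2E_P\|b_m(W_1',W_2,\ldots,W_m)-b_m(W_1,W_2,\ldots,W_m)\|^2\le\epsilon,
\]
where $W_1'$ is a fresh draw from $P$ conditioned on the cell that contains $W_1$.
\end{assumption}

Assumption \ref{stab} says that one record moves the output by $O(1/m)$, and that each further randomly placed record in an interaction costs another factor $1/m$. Assumption \ref{res} says that the algorithm does not depend on details much finer than the spacing of the sample. The constant in $O(m)$ may depend on $\epsilon$. Neither assumption asks $\tilde\beta$ to be consistent for anything.

The kernels $g_k^Q=(m)_kE_Q(D_k)$ are symmetric and canonical under $Q$. The decomposition of Hoeffding (1948) and its variance components are
\begin{equation}\label{hoeff}
\tilde\beta=\beta_m(Q)+\sum_{k=1}^m\frac{U_m(g_k^Q)}{k!},\qquad
V_{k,m}(Q)=\frac{m}{k!\,(m)_k}\int g_k^Q(g_k^Q)^\T dQ^k ,
\end{equation}
so that $m\var_Q(\tilde\beta)=\sum_kV_{k,m}(Q)$.

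\begin{assumption}\label{int}
(i) There are a function $\phi\in L^2(P)^p$ with $P\phi=0$ and an internal estimator $\tI$ such that, under every local sequence $Q_n$,
\[
\tI-\tau(Q_n)=n^{-1}\sum_{i=1}^n\{\phi(Z_i)-Q_n\phi\}+o_P(n^{-1/2}).
\]
(ii) The limits $V_k=\lim_mV_{k,m}(P)$ and $\Sigma_{\phi\eta}=\lim_mP\{\phi(g_1^P)^\T\}$ exist, and $\Sigma_1=\sum_{k\ge1}V_k$ is nonsingular.
\end{assumption}

Part (i) holds for continuously differentiable functions of the means of square-integrable variables. These include least squares coefficients and treatment contrasts in a randomized trial. In part (ii), Assumption \ref{stab} already ensures that the limits exist along subsequences and that $\Sigma_1$ is finite. We put $\Sigma_{\phi\phi}=P(\phi\phi^\T)$ and define $B_K$ by \eqref{BK}. These matrices increase with $K$ to a limit $B_\infty\le\Sigma_{\phi\phi}$.

\begin{example}
Let $\tilde\beta$ be an infinitely differentiable function of the sample mean of a bounded vector $\psi(W)$. Then $\|D_k\|\le C_km^{-k}$, and Assumption \ref{res} holds with a fixed partition on whose cells $\psi$ is nearly constant. The kernels $g_k^P$ are bounded and $g_1^P\to\eta$. Hence $V_k=0$ for $k\ge2$, and every $B_K$ equals \eqref{old}.
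\end{example}

\subsection{The Efficiency Bound}

The digits of an exactly reported real number could store the whole external sample. We exclude this by allowing an arbitrarily small rounding error. A loss $\ell$ is a bounded, uniformly continuous, nonnegative function on $\mathbb R^p$ whose sublevel sets are convex and symmetric.

\begin{definition}
For a set $\mathcal Q$ of distributions and $\omega>0$, let
\[
\mathcal R_n(\mathcal Q,\omega)=\inf_{T_n}\ \sup_{Q\in\mathcal Q,\ \|v\|\le\omega}
E_Q\,\ell\big[n^{1/2}\{T_n(Z_1,\ldots,Z_n,\tilde\beta+n^{-1/2}v)-\tau(Q)\}\big],
\]
where the infimum is over all estimators. A matrix $B$ is the efficiency bound over $\mathcal Q_n$ if, for every loss, both $\liminf_n\mathcal R_n(\mathcal Q_n,\omega)$ and $\limsup_n\mathcal R_n(\mathcal Q_n,\omega)$ tend to $E\ell\{N(0,B)\}$ as $\omega\downarrow0$.
\end{definition}

\begin{theorem}[Minimax lower bound]\label{lower}
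Under Assumptions \ref{stab}--\ref{int}, let $K\ge1$, $\delta_n\to0$ and $n^{1/2}\delta_n^K\to\infty$. Then, for every $\omega>0$ and every loss,
\[
\liminf_{n\to\infty}\mathcal R_n\{\U(\delta_n),\omega\}\ge E\ell\{N(0,B_K)\}.
\]
\end{theorem}

The estimators in Theorem \ref{lower} may depend on $P$, and they need not be regular or linear in $\tilde\beta$. Lemma \ref{clt} shows that $m^{1/2}\{\tilde\beta-\beta_m(Q_n)\}$ converges to $N(0,\Sigma_1)$ under local sequences. If this convergence holds in total variation, which is the role of the density condition in Hu et al.\ (2022), the proof also applies with $\omega=0$.

The lower bound is sharp. For one case of the next theorem we use the condition that, for some $r>\max(\rho,1)$ and $C<\infty$,
\begin{equation}\label{tail}
\tr V_{k,m}(Q)\le Cr^{-k}\qquad\text{for all }k\le m\text{ and }Q\in\U(\delta_0).
\end{equation}

\begin{theorem}\label{bound}
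Suppose Assumptions \ref{stab}--\ref{int} hold and $\delta_n\to0$.
\begin{itemize}
\item[(i)] If $n^{1/2}\delta_n^K\to\infty$ and $n^{1/2}\delta_n^{K+1}\to0$ for some $K\ge1$, the efficiency bound over $\U(\delta_n)$ is $B_K$.
\item[(ii)] If $n^\gamma\delta_n\to\infty$ for every $\gamma>0$, the efficiency bound over $\U(\delta_n)$ is $B_\infty$ in each of the following cases: $m\le n$; condition \eqref{tail} holds; $B_\infty=\Sigma_{\phi\phi}$.
\end{itemize}
\end{theorem}

To interpret the formula, expand $\beta_m(Q)$ about $P$. The term of order $k$ has size $\delta_n^k$, so it must be estimated from the internal data when $\delta_n^k\gg n^{-1/2}$. The internal sample has about $\rho^{-k}$ times as many $k$-tuples as the external sample, and estimating that term costs a variance $\rho^{k-1}V_k/n$. Theorem \ref{lower} shows that this cost cannot be reduced.

\subsection{Efficient Data-fused Estimators}

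Let $\hP$ be a pilot estimate of the distribution, independent of both samples. Define
\begin{equation}\label{est}
\hat\beta_K=\beta_m(\hP)+\sum_{k=1}^K\frac{U_n(g_k^\hP)}{k!},\qquad
\hat\tau_K=\tI-\widehat\Sigma_{\phi\eta}\big(\widehat\Sigma_1/\rho+\widehat\Omega_K\big)^{-1}(\hat\beta_K-\tilde\beta),
\end{equation}
where $U_n$ is computed from the internal data, and
\[
\widehat\Sigma_{\phi\eta}=\hP\{\hat\phi\,(g_1^\hP)^\T\},\qquad
\widehat\Sigma_1=m\var_\hP(\tilde\beta),\qquad
\widehat\Omega_K=\sum_{k=1}^K\frac{n(m)_k}{m(n)_k}V_{k,m}(\hP).
\]
Here $\hat\phi$ is any estimator that is consistent for $\phi$ in $L^2(P)$. The algorithm $b_m$ enters only through its values on samples that mix internal records with draws from $\hP$.

\begin{theorem}\label{upper}
Suppose Assumptions \ref{stab}--\ref{int} hold and $\delta_n\to0$. Let the data follow $Q_n\in\U(\delta_n)$, and let $\hP\in\U(\delta_n)$ with probability tending to one.
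\begin{itemize}
\item[(i)] If $K\ge1$ and $n^{1/2}\delta_n^{K+1}\to0$, then $n^{1/2}\{\hat\tau_K-\tau(Q_n)\}\to N(0,B_K)$.
\item[(ii)] Suppose either that $m\le n$ and $K_n=m$, or that \eqref{tail} holds and $K_n=\lfloor\alpha n\rfloor$ for a sufficiently small $\alpha>0$. Then $n^{1/2}\{\hat\tau_{K_n}-\tau(Q_n)\}\to N(0,B_\infty)$.
\end{itemize}
\end{theorem}

The case $m\le n$ has a simple form. By \eqref{hoeff}, $\hat\beta_m$ is the average of $b_m$ over all subsets of $m$ internal records, whatever the pilot. It is therefore efficient to rerun the external algorithm on internal subsamples and compare the result with the reported value. The pilot then affects only the weights, and it may converge arbitrarily slowly.

\section{Efficient Fusion under H\"older Smoothness}

We now remove the independent pilot and work in a fixed model. Let $\mathcal Z=[0,1]^d\times\mathcal Y$ with $\mathcal Y$ finite, and let $f_Q$ denote the density of $Q$. Write $\|f\|_{C^s}$ for the largest H\"older norm of order $s$ among the functions $f(\cdot,y)$. Let
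\[
\mathcal H=\{Q:\|f_Q\|_{C^s}\le L,\ f_Q\ge1/L\},\qquad
\mathcal H_n=\{Q\in\mathcal H:\|f_Q-f_P\|_{C^s}\le1/\log n\},
\]
where $P$ satisfies both inequalities defining $\mathcal H$ strictly.

\begin{theorem}\label{holder}
Suppose Assumptions \ref{stab}--\ref{int} hold, and that the cells in Assumption \ref{res} are the products of the cubes of a regular grid with the points of $\mathcal Y$. If $K\ge1$ and
\[
\frac{d}{2K+2}<s<\frac{d}{2K},
\]
then the efficiency bound over $\mathcal H_n$ is $B_K$. Moreover, given $\tI$ and $\hat\phi$, there is an estimator $\hat\tau$, constructed without knowledge of $P$, such that $n^{1/2}\{\hat\tau-\tau(Q_n)\}\to N(0,B_K)$ under every local sequence in $\mathcal H$.
\end{theorem}

The optimal variance is thus a step function of the smoothness, with steps at $d/4,d/6,d/8,\ldots$. For a Lipschitz density and five covariates it is already $B_2$. The estimator uses the corrections in \eqref{est} up to order $K$. It adds smoothed corrections of higher order, which remove the remaining bias at no asymptotic cost in variance.

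\section{An Efficiency Paradox for Optimal Estimators}

The paradox of Zhang et al.\ (2020) comes from a suboptimal estimator and disappears when the weights are chosen correctly. The following one belongs to the bound itself.

\begin{corollary}\label{paradox}
Let $q=1$ and $\Sigma_{\phi\eta}\ne0$.
\begin{itemize}
\item[(i)] Suppose $V_k>0$ for some $2\le k\le K$. The gain $\Sigma_{\phi\phi}-B_K$ increases with $\rho$ up to the unique positive root of $\sum_{k=2}^K(k-1)\rho^kV_k=\Sigma_1$, and then decreases to zero.
\item[(ii)] $B_\infty=\Sigma_{\phi\phi}$ if and only if $\sum_k\rho^kV_k=\infty$.
\end{itemize}
\end{corollary}

Both parts follow by inspecting the scalar $\Sigma_1/\rho+\sum_{k\le K}\rho^{k-1}V_k$ and its derivative in $\rho$. A larger external study reports a less noisy number. That number also depends on finer features of the population, which the internal study is less able to measure.

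\begin{proposition}[Continuation of Example \ref{nn}]\label{nnprop}
Let $P$ have a continuous positive density. Let $f$ be the density of $X$, $\mu(x)=E_P(Y\mid X=x)$ and $\eta=w(X)\{Y-\mu(X)\}/f(X)$. Let $\mathbb B_u\subset\mathbb R^d$ be the ball with center $u$ and radius $\|u\|$, and let $U,U'$ be independent with density $\exp\{-\vol(\mathbb B_u)\}$. Then Assumptions \ref{stab}, \ref{res} with grid cells, and \ref{int}(ii) hold, with
\[
\Sigma_{\phi\eta}=P(\phi\eta),\qquad
V_k=P(\eta^2)\,\frac{E\{\vol(\mathbb B_U\cap\mathbb B_{U'})^{k-1}\}}{(k-1)!}>0 .
\]
In every dimension, \eqref{tail} holds if $\rho<2$, and $\sum_k\rho^kV_k=\infty$ if $\rho>2$.
\end{proposition}

Suppose $P(\phi\eta)\ne0$, and consider the slowly shrinking neighborhoods of Theorem \ref{bound}(ii). The nearest-neighbor summary gives a strict gain when $\rho<2$. When $\rho>2$, no estimator has smaller asymptotic minimax risk than the internal estimator. The factor two is reminiscent of the range of the unseen-species estimator of Good and Toulmin (1956).

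For $d=1$, the volume of $\mathbb B_U\cap\mathbb B_{U'}$ is zero with probability $1/2$ and is otherwise exponential with rate two. Hence $V_k=2^{-k}V_1$ for $k\ge2$, and $\Sigma_1=3V_1/2$. Table \ref{tab} evaluates the bound when $\phi=\eta$. This is the case if $\tau=E(Y)$, $w=f$, and $Y$ is independent of $X$ under $P$.

\begin{table}[h]
\centering
\caption{Optimal variance reduction $100(1-B_K/\Sigma_{\phi\phi})$ in Example \ref{nn} with $d=1$ and $\phi=\eta$, computed from \eqref{BK}}\label{tab}
\begin{tabular}{lccccc}
\toprule
&$\rho=0.5$&$\rho=1$&$\rho=1.5$&$\rho=3$&$\rho=10$\\
\midrule
$K=1$&25.0&40.0&50.0&66.7&87.0\\
$K=2$&24.2&36.4&42.1&44.4&27.4\\
$K=3$&24.1&34.8&37.6&29.6&6.2\\
$K=\infty$&24.0&33.3&28.6&0&0\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The external study can avoid the paradox by changing what it reports. Suppose it averages $b_l$ over all its subsets of size $l$, where $l\to\infty$ and $l/m\to0$, and the internal study does the same. By Lemma \ref{kern}(b) and \eqref{ufacts}, the components of order two and above then contribute $O(l/m)$ to both normalized variances. If $V_1$ is nonsingular, fusion attains the variance $\Sigma_{\phi\phi}-\rho(1+\rho)^{-1}\Sigma_{\phi\eta}V_1^{-1}\Sigma_{\phi\eta}^\T$ under every local sequence, for every $\rho$.

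Our theory is broader than that of Hu et al.\ (2022) in the summaries it covers and narrower in its model. We use a nonparametric model, a common population and a known algorithm, because $\beta_m$ can depend on the algorithm and on the entire external distribution. We have not determined the exact risk at the boundaries between steps, or in the cases omitted from Theorem \ref{bound}(ii). The estimator of order $\lfloor\alpha n\rfloor$ establishes attainability but is not computationally practical. Whether trained neural networks satisfy Assumptions \ref{stab} and \ref{res} remains open.

\clearpage
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminary Lemmas}

Constants $c,C>0$ may depend on fixed orders and approximation levels, but not on $n$ or $Q$. For kernels with $k$ arguments, put
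\[
\langle G,H\rangle_k=\frac{m^{1-k}}{k!}\int GH^\T dP^k,\qquad\|G\|_{(k)}^2=\tr\langle G,G\rangle_k .
\]
Let $\pi_Q$ center a kernel under $Q$ in each of its arguments. For a symmetric kernel $g$ of order $k$, we use the standard identities
\begin{equation}\label{ufacts}
U_n(g)=\sum_{l=0}^k\binom kl U_n\Big(\pi_Q\int g\,dQ^{k-l}\Big),\qquad
E_Q\|U_n(\pi_Qg)\|^2=\frac{k!}{(n)_k}\int\|\pi_Qg\|^2dQ^k .
\end{equation}
For fixed $k\ge1$ and $Q\in\U(\delta_0)$, the last expression is at most $C\|g\|_{(k)}^2/n$.

\begin{lemma}\label{kern}
Under Assumption \ref{stab}, the following hold for $Q,Q'\in\U(\delta_0)$.
\begin{itemize}
\item[(a)] $\sup_{z_1,\ldots,z_l}\int\|g_k^Q\|\,dP(z_{l+1})\cdots dP(z_k)\le Cm^{l-1}$ for $1\le l\le k$.
\item[(b)] $\sum_kk\tr V_{k,m}(Q)\le C$.
\item[(c)] $\|g_k^Q-g_k^P\|_{(k)}^2\le C\|dQ/dP-1\|_\infty$.
\item[(d)] With $h=dQ'/dQ-1$,
\[
\beta_m(Q')=\beta_m(Q)+\sum_{k=1}^K\frac1{k!}\int g_k^Qh^{\otimes k}dQ^k+O(\|h\|_\infty^{K+1}).
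\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is immediate. The sum in (b) equals $(m^2/2)\int E_Q\|D_1(z)\|^2dQ(z)$, by orthogonality in \eqref{hoeff} (Efron and Stein, 1981).

For (d), put $Q_t=Q+t(Q'-Q)$, which lies in $\U(\delta_0)$ for $0\le t\le1$. The $k$th derivative of $\beta_m(Q_t)$ is $\int g_k^{Q_t}d(Q'-Q)^k$. Taylor's theorem and (a) give the claim.

For (c), put $Q_t=P+t(Q-P)$ and $\delta=\|dQ/dP-1\|_\infty$. We have $g_k^{Q}=(m)_k\pi_Q\int b_m\,dQ^{m-k}$ and $\pi_P\pi_Q=\pi_P$. Therefore
\[
\frac d{dt}\pi_Pg_k^{Q_t}=\pi_P\int g_{k+1}^{Q_t}(\cdot,z)\,d(Q-P)(z),
\]
and (a) shows that $\pi_Pg_k^Q-g_k^P$ has $L^1(P^k)$ norm at most $C\delta$. The same holds for $g_k^Q-\pi_Pg_k^Q=(\pi_Q-\pi_P)g_k^Q$. Combining these bounds with $\|g_k^Q-g_k^P\|_\infty\le Cm^{k-1}$ proves (c).
\end{proof}

We treat the target and the summary together. Define the $(p+q)$-vectors
\[
G_1^Q=\begin{pmatrix}\phi-Q\phi\\g_1^Q\end{pmatrix},\qquad
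G_k^Q=\begin{pmatrix}0\\g_k^Q\end{pmatrix}\quad(k\ge2).
\]
Write $G_k=G_k^P$ and $\Lambda_K(r)=\sum_{k\le K}r^{k-1}\lim_m\langle G_k,G_k\rangle_k$.

A \emph{sparse array} of order $K$ consists, for each large $m$, of the following objects:
\begin{itemize}
\item disjoint cells $\mathcal Z_j$ with $c/m\le P(\mathcal Z_j)\le C/m$;
\item a family $\mathcal E$ of nonempty sets of at most $K$ cell indices, called edges, such that each index lies in at most $C$ edges;
\item vectors $a_e\in\mathbb R^{p+q}$, $e\in\mathcal E$, with $\|a_e\|\le C$.
\end{itemize}
Its kernel $H_k(z_1,\ldots,z_k)$ equals $m^{k-1}a_e$ if $|e|=k$ and the arguments lie one in each cell of $e$. It is zero otherwise.

\begin{lemma}\label{sparse}
Under Assumptions \ref{stab}--\ref{int}, for each $K$ and $\epsilon>0$ there is a sparse array such that $\|G_k-H_k\|_{(k)}\le\epsilon$ for all $k\le K$ and all large $m$. In the setting of Theorem \ref{holder}, its cells can be taken to be grid cells.
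\end{lemma}

\begin{proof}
Take a partition from Assumption \ref{res} at level $\epsilon'$, and let $\mathbb E_i$ average the $i$th argument over its cell. The expectation in that assumption is $2E_P\|(I-\mathbb E_1)b_m\|^2$. The terms of \eqref{hoeff} remain orthogonal after applying $I-\mathbb E_1$, and $\binom{m-1}{k-1}$ subsets of size $k$ contain the first record. It follows that $\|(I-\mathbb E_1)g_k^P\|_{(k)}^2\le\epsilon'$. By symmetry and telescoping, $\mathbb E_1\cdots\mathbb E_kg_k^P$ is within $k\sqrt{\epsilon'}$ of $g_k^P$. Refining the partition does not increase this error.

Approximate $\phi$ by a fixed simple function. Refine the partition so that this function is constant on cells and all cells have mass at most $1/m$. There are still $O(m)$ cells. We obtain symmetric step kernels $\bar G_k$, as close to $G_k$ as we wish, which by Lemma \ref{kern}(a) satisfy
\begin{equation}\label{two}
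\|\bar G_k\|_\infty\le Cm^{k-1},\qquad\sup_{z_1}\int\|\bar G_k\|\,dP^{k-1}\le C .
\end{equation}

Discard the cells of mass below $c/m$, whose total mass is $O(c)$. Also set $\bar G_k$ to zero wherever $\|\bar G_k\|<cm^{k-1}$. By \eqref{two}, the part removed has squared norm $O(c)$, and each remaining cell occurs in $O(c^{-k})$ nonzero entries. Finally, split each cell into $R$ parts of equal mass, and set the kernel to zero wherever two arguments share a part. The part removed has squared norm $O(1/R)$. Taking $c$ small and $R$ large gives the array.

In the grid case, approximate $\phi$ by the cell averages of a continuous function and make all refinements into congruent subcubes. Their masses are comparable because $f_P$ is bounded above and below, and the same estimates apply.
\end{proof}

We twice use the following elementary central limit theorem. Consider $O(n)$ centered variables with uniformly bounded moments of each order and a dependency graph of bounded degree. Their sum divided by $n^{1/2}$ has $j$th cumulant $O(n^{1-j/2})$, since only connected $j$-tuples contribute. It is therefore asymptotically normal along any subsequence on which its variance converges.

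\begin{lemma}\label{clt}
Suppose Assumptions \ref{stab}--\ref{int} hold, $Q_n$ is local and $m/N\to r\in(0,\infty)$. For a sample of size $N$ from $Q_n$,
\[
N^{1/2}\sum_{k=1}^KU_N(G_k^{Q_n})/k!\to N\{0,\Lambda_K(r)\}.
\]
Moreover, $m^{1/2}\{\tilde\beta-\beta_m(Q_n)\}\to N(0,\Sigma_1)$.
\end{lemma}

\begin{proof}
We Poissonize as in Dynkin and Mandelbaum (1983). Let $S_l$ be the sum of $G_k^{Q_n}$ over ordered $k$-tuples of distinct records among the first $l$ of an infinite sample. Let $N'$ be an independent Poisson variable with mean $N$. Since the kernel is canonical,
\[
E\|S_{N'}-S_N\|^2=k!\,E|(N')_k-(N)_k|\int\|G_k^{Q_n}\|^2dQ_n^k=o(N^{2k-1}).
\]
For the same reason, $S_{N'}$ is the multiple Wiener--It\^o integral $I_k(G_k^{Q_n})$ for a Poisson process of intensity $NQ_n$. Such integrals are orthogonal across orders, and $E\|I_k(g)\|^2=k!N^k\int\|g\|^2dQ_n^k$ for symmetric $g$ (Last and Penrose, 2017, Chapter 12).

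By Lemmas \ref{kern}(c) and \ref{sparse}, the statistic is thus within $C\epsilon+o(1)$ in $L^2$ of
\[
\sum_{k\le K}\frac{N^{1/2-k}}{k!}I_k(H_k)=N^{-1/2}\sum_{e\in\mathcal E}(m/N)^{|e|-1}a_e\prod_{j\in e}(N_j-EN_j).
\]
Here the $N_j$ are the independent Poisson cell counts, and $C$ does not depend on $\epsilon$. The preceding central limit theorem applies, and the covariance is within $C\epsilon+o(1)$ of $\Lambda_K(r)$. Letting $\epsilon\to0$ proves the first claim. For the second, take $N=m$ and note that $\sum_{k>K}\tr V_{k,m}(Q_n)\le C/K$ by Lemma \ref{kern}(b).
\end{proof}

A matching is a possibly empty family of pairwise disjoint edges. For real numbers $x=(x_e)$, let
\[
\Xi(x)=\sum_{\text{matchings }\mathcal M}\ \prod_{e\in\mathcal M}x_e .
\]
The positivity statement below is a standard fact about the hard-core partition function (Shearer, 1985; Scott and Sokal, 2005). We include its proof because it also gives the expansion that we need.

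\begin{lemma}\label{match}
Suppose each edge meets at most $\kappa$ edges, itself included, and $x_*=\max_e|x_e|\le1/(4\kappa)$. Then $\Xi(x)>0$ and
\[
\log\Xi(x)=\sum_ex_e-\frac12\sum_{(e,e'):\,e\cap e'\ne\emptyset}x_ex_{e'}+O(|\mathcal E|x_*^3),
\]
with a constant that depends only on $\kappa$.
\end{lemma}

\begin{proof}
Let $\Xi_{\mathcal F}$ be the polynomial of a subfamily $\mathcal F$. For $e\in\mathcal F$, we have $\Xi_{\mathcal F}=\Xi_{\mathcal F\setminus e}+x_e\Xi_{\mathcal F'}$, where $\mathcal F'$ contains the edges of $\mathcal F$ disjoint from $e$. Write $\Xi_{\mathcal F}/\Xi_{\mathcal F\setminus e}=1+x_er(\mathcal F,e)$. Removing the neighbors of $e$ one at a time gives
\[
r(\mathcal F,e)=\prod_{e'\in\mathcal F\setminus e,\ e'\cap e\ne\emptyset}\{1+x_{e'}r(\mathcal F_{e'},e')\}^{-1}
\]
for certain smaller families $\mathcal F_{e'}$. By induction on $|\mathcal F|$, all the $\Xi_{\mathcal F}$ are positive and $0<r\le\{1-1/(2\kappa)\}^{-\kappa}\le2$. Substituting in the display gives $r=1+O(x_*)$. Substituting again gives $r(\mathcal F,e)=1-\sum_{e'}x_{e'}+O(x_*^2)$, with the same range of $e'$. Now add the edges one at a time and sum the logarithms of the ratios.
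\end{proof}

\section{Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\delta=\min\{\delta_n/3,n^{-1/(2K+1)}\}$, so that
\begin{equation}\label{rates}
n^{1/2}\delta^K\to\infty,\qquad n^{1/2}\delta^{K+1}\to0 .
\end{equation}
Fix $\epsilon>0$ and an array from Lemma \ref{sparse}. Let $\chi:\mathcal Z\to[0,1]$ satisfy $P(1-\chi)\le\epsilon$. One may take $\chi=1$ here; a smooth choice is needed for Theorem \ref{holder}. Pass to a subsequence along which the risk tends to its lower limit and
\[
\sum_{k\le K}\rho^{k-1}\langle H_k,H_k\rangle_k\to J,\qquad
\sum_{k\le K}\rho^{k-1}\langle G_k\chi^{\otimes k},H_k\rangle_k\to A=\begin{pmatrix}A_1\\A_2\end{pmatrix},
\]
where $A_1$ has $p$ rows. By Lemmas \ref{kern}(a) and \ref{sparse} and the square integrability of $\phi$, both $J$ and $A$ tend to $\Lambda=\Lambda_K(\rho)$ as $\epsilon\to0$.

\emph{Step 1: the priors.} For signs $\xi_j\in\{-1,1\}$, put
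\[
h_\xi=\delta\chi\sum_j\xi_j1_{\mathcal Z_j},\qquad\frac{dQ_\xi}{dP}=\frac{1+h_\xi}{1+Ph_\xi}.
\]
Then $Q_\xi\in\U(3\delta)\subset\U(\delta_n)$. Write $\xi_S=\prod_{j\in S}\xi_j$, and let $\nu_0$ be the uniform law of the signs. For fixed $\theta\in\mathbb R^{p+q}$, define
\[
t_e=n^{-1/2}\delta^{-|e|}\rho^{|e|-1}\theta^\T a_e,\qquad
\frac{d\nu_\theta}{d\nu_0}(\xi)=\Xi\{(t_e\xi_e)_{e\in\mathcal E}\}.
\]
By \eqref{rates}, $\max_e|t_e|\to0$, so Lemma \ref{match} makes this density positive for large $n$. Orthogonality of the $\xi_S$ under $\nu_0$ shows that it integrates to one and that
\begin{equation}\label{mom}
E_\theta(\xi_S)=\sum_{\text{matchings }\mathcal M\text{ with union }S}\ \prod_{e\in\mathcal M}t_e .
\end{equation}

\emph{Step 2: local asymptotic normality of the internal data.} Put $n^+=(n+n^{2/3})/(1-\delta)$ and $\lambda_j=n^+P(\mathcal Z_j)$. Given $\xi$, let $\mathbf N=(N_j)$ have independent Poisson entries with means $\lambda_j(1+\delta\xi_j)$.

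The internal sample can be simulated from $\mathbf N$ without knowing $\xi$. Draw $N_j$ points from $P(\cdot\mid\mathcal Z_j)$ and keep each point $z$ with probability $\chi(z)$. Add an independent Poisson process of intensity $n^+(1-\chi\sum_j1_{\mathcal Z_j})P$. The result is a Poisson process of intensity $n^+(1+h_\xi)P$. It has at least $n$ points with probability tending to one, uniformly in $\xi$. Given their number, the points in random order are independent draws from $Q_\xi$. We may therefore replace the internal sample by $\mathbf N$ and independent randomization.

Under $\theta=0$ the pairs $(\xi_j,N_j)$ are independent, and
\[
u_j=E_0(\xi_j\mid N_j)=\tanh(N_j\operatorname{artanh}\delta-\lambda_j\delta).
\]
The variables $u_j/\delta$ are centered and bounded in absolute value by $2N_j+\lambda_j$. Their variances are $\lambda_j+o(1)$, uniformly in $j$. Since the edges of a matching are disjoint, the likelihood ratio of $\mathbf N$ under $\theta$ against $0$ is exactly $\Xi(x)$, where $x_e=t_e\prod_{j\in e}u_j$. We have
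\[
\sum_ex_e=\theta^\T\Delta_n,\qquad\Delta_n=n^{-1/2}\sum_e\rho^{|e|-1}a_e\prod_{j\in e}\frac{u_j}\delta .
\]
The summands are uncorrelated, and $\langle H_k,H_k\rangle_k=m^{k-1}\sum_{|e|=k}a_ea_e^\T\prod_{j\in e}P(\mathcal Z_j)$. Hence $\var_0(\Delta_n)\to J$, and the central limit theorem before Lemma \ref{clt} gives $\Delta_n\to N(0,J)$.

The double sum in Lemma \ref{match} has mean $\theta^\T\var_0(\Delta_n)\theta$ and variance $O(1/n)$. The bounded eighth moments of $n^{1/2}x_e$ give $x_*=o_P(n^{-1/3})$. Therefore, under $\theta=0$,
\begin{equation}\label{lan}
\log\Xi(x)=\theta^\T\Delta_n-\theta^\T J\theta/2+o_P(1).
\end{equation}
In particular, the laws of $\mathbf N$ under $\theta$ and $0$ are mutually contiguous.

\emph{Step 3: the mean of the summary.} For $k\le K$, let
\[
\Theta_k(\xi)=\frac{n^{1/2}}{k!}\int G_kh_\xi^{\otimes k}dP^k
=\frac{n^{1/2}\delta^k}{k!}\sum_{\mathbf j}\gamma_{\mathbf j}\,\xi_{j_1}\cdots\xi_{j_k},
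\]
where $\gamma_{\mathbf j}$ is the integral of $G_k\chi^{\otimes k}$ over $\mathcal Z_{j_1}\times\cdots\times\mathcal Z_{j_k}$. Let $\Gamma_i$ be the sum of $\|\gamma_{\mathbf j}\|$ over the tuples that contain $i$. Then
\[
\sum_{\mathbf j}\|\gamma_{\mathbf j}\|\le C,\qquad\sum_i\Gamma_i^2\le C/n .
\]
These bounds follow from Lemma \ref{kern}(a) for $k\ge2$, and from the Cauchy--Schwarz inequality for $k=1$.

By \eqref{mom}, two monomials are uncorrelated under $\nu_\theta$ unless an index of one equals, or shares an edge with, an index of the other. Since degrees are bounded,
\[
\tr\var_\theta(\Theta_k)\le Cn\delta^{2k}\sum_i\Gamma_i^2\le C\delta^{2k}\to0 .
\]
For $1\le|S|\le K$, \eqref{mom} also gives $E_\theta(\xi_S)=t_S+O(n^{-1}\delta^{-|S|})$, where $t_S=0$ if $S\notin\mathcal E$. The tuples with distinct entries thus contribute
\[
\rho^{k-1}\langle G_k\chi^{\otimes k},H_k\rangle_k\,\theta+O(n^{-1/2})
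\]
to $E_\theta(\Theta_k)-E_0(\Theta_k)$. The monomial of a tuple with a repeated entry equals $\xi_S$ for some $S$ with $|S|\le k-2$. These tuples contribute $O(\delta^2)$ in total.

The calculation for $k=1$, with $G_1$ replaced by the constant one, gives $Ph_\xi=O_P(n^{-1/2})$ under $\nu_\theta$. Since the $G_k$ are canonical, Lemma \ref{kern}(d) and \eqref{rates} yield
\[
n^{1/2}\begin{pmatrix}Q_\xi\phi\\\beta_m(Q_\xi)-\beta_m(P)\end{pmatrix}=\sum_{k\le K}(1+Ph_\xi)^{-k}\Theta_k(\xi)+o(1).
\]
As $\|\Theta_k\|\le Cn^{1/2}\delta^k$, the factors $(1+Ph_\xi)^{-k}$ may be dropped at a cost of $O_P(\delta)$. Hence there is a nonrandom $c_n$, not depending on $\theta$, such that under $\nu_\theta$
\begin{equation}\label{shift}
n^{1/2}\begin{pmatrix}Q_\xi\phi\\\beta_m(Q_\xi)\end{pmatrix}=c_n+A\theta+o_P(1).
\end{equation}

\emph{Step 4: the target.} We show that $Q_\xi\phi$ can be replaced by $\tau(Q_\xi)$ in \eqref{shift}, after changing $c_n$. Work with one coordinate, and put
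\[
\zeta(\xi)=n^{1/2}\{\tau(Q_\xi)-Q_\xi\phi\},\qquad\hat\zeta=n^{1/2}\{\tI-U_n(\phi)\}.
\]
By Assumption \ref{int}(i), $\hat\zeta-\zeta(\xi)\to0$ in probability, uniformly in $\xi$. Let $\zeta_n$ be a median of $\zeta(\xi)$ under $\nu_0$. Let $F$ and $\widehat F$ be the truncations of $\zeta(\xi)-\zeta_n$ and $\hat\zeta-\zeta_n$ to $[-1,1]$.

Expand $F=\sum_SF_S\xi_S$. As in the tensorization of maximal correlation (Witsenhausen, 1975),
\[
\var_0\{E_0(F\mid\mathbf N)\}=\sum_{S\ne\emptyset}F_S^2\prod_{j\in S}E_0(u_j^2)\le C\delta^2 .
\]
Since $\widehat F$ is a randomized function of $\mathbf N$,
\[
\var_0(F)=\cov_0(F,\widehat F)+o(1)=\cov_0\{E_0(F\mid\mathbf N),\widehat F\}+o(1)\to0 .
\]
Zero is a median of $F$, so $\zeta(\xi)-\zeta_n$ and $\hat\zeta-\zeta_n$ tend to zero in probability under $\theta=0$. By contiguity, $\hat\zeta-\zeta_n$ does so under each $\theta$. The same then holds for $\zeta(\xi)-\zeta_n$ under $\nu_\theta$, as required. Denote the two blocks of the new centering by $c_{n1}$ and $c_{n2}$.

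\emph{Step 5: the limit experiment.} The worst-case risk of an estimator is at least its average risk when $\xi\sim\nu_\theta$ and $v$ is independent and uniform on $\{\|v\|\le\omega\}$. Lemma \ref{clt} holds for every sequence of sign vectors, and hence uniformly in $\xi$. Convolution with the density of $v$ turns weak convergence into convergence in total variation.

Together with \eqref{shift}, this allows us to replace $n^{1/2}\tilde\beta+v-c_{n2}$ by $Y+v$, where $Y\sim N(A_2\theta,\Sigma_1/\rho)$ is independent of $(\xi,\mathbf N)$. The joint law with $(\xi,\mathbf N)$ changes by $o(1)$ in total variation. By Step 4 and the uniform continuity of $\ell$, the average risk is
\[
E_\theta\,\ell(T_n'-A_1\theta)+o(1),
\]
where $T_n'=n^{1/2}T_n-c_{n1}$ is a randomized function of $(\mathbf N,Y)$. By \eqref{lan}, the experiment $(\mathbf N,Y)$ is locally asymptotically normal with information $\mathcal J=J+\rho A_2^\T\Sigma_1^{-1}A_2$.

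Restrict $\theta$ to the range of $\Lambda$. For small $\epsilon$, the form $\mathcal J$ is positive definite on this subspace, and we take its inverse there. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, in such an experiment,
\[
\sup_{I\text{ finite}}\ \liminf_n\ \max_{\theta\in I}E_\theta\,\ell(T_n'-A_1\theta)\ge E\ell\{N(0,A_1\mathcal J^{-1}A_1^\T)\}.
\]
Let $\Lambda_1$ and $\Lambda_2$ be the first $p$ and the last $q$ rows of $\Lambda$. As $\epsilon\to0$, the covariance on the right tends to $\Lambda_1(\Lambda+\rho\Lambda_2^\T\Sigma_1^{-1}\Lambda_2)^{-1}\Lambda_1^\T$. By the Woodbury identity, this is the upper left block of
\[
\Lambda-\Lambda_2^\T\Big(\Sigma_1/\rho+\sum_{k\le K}\rho^{k-1}V_k\Big)^{-1}\Lambda_2 ,
\]
which is $B_K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
The lower bounds follow from Theorem \ref{lower}, letting $K\to\infty$ for part (ii). For the upper bounds, use Theorem \ref{upper}, proved next, with $\hP=P$ and $\hat\phi=\phi$. If $B_\infty=\Sigma_{\phi\phi}$, use $\tI$ instead. The limits hold along every sequence in $\U(\delta_n)$, and hence uniformly. Rounding changes the normalized estimator by $O(\omega)$.
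\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Condition on $\hP\in\U(\delta_n)$. Write $Q=Q_n$, $h=dQ/d\hP-1$ and $\delta'=\|h\|_\infty=O(\delta_n)$. Put $g_0^Q=\beta_m(Q)$ and
\[
g_{k,l}=\int g_k^\hP\,dQ^{k-l}=\int g_k^\hP\,h^{\otimes(k-l)}d\hP^{k-l}.
\]
By \eqref{ufacts},
\begin{equation}\label{dec}
\hat\beta_K=\sum_{0\le l\le k\le K}\frac{U_n(\pi_Qg_{k,l})}{l!\,(k-l)!}.
\end{equation}

(i) The terms with $l=0$ sum to $\beta_m(Q)+o(n^{-1/2})$, by Lemma \ref{kern}(d). For $1\le l<k$, Lemma \ref{kern}(a) bounds the supremum norm of $g_{k,l}$ by $C\delta'm^{l-1}$ and its $L^1$ norm by $C\delta'$. Thus $\|g_{k,l}\|_{(l)}\le C\delta'$, and these terms are $o_P(n^{-1/2})$. For $l=k$, Lemma \ref{kern}(c) allows $g_k^\hP$ to be replaced by $g_k^Q$. Hence
\begin{equation}\label{lin}
\hat\beta_K=\beta_m(Q)+\sum_{k=1}^KU_n(g_k^Q)/k!+o_P(n^{-1/2}).
\end{equation}
By Lemma \ref{clt}, the normalized errors of $(\tI,\hat\beta_K)$ converge to $N\{0,\Lambda_K(\rho)\}$. Independently, $n^{1/2}\{\tilde\beta-\beta_m(Q)\}\to N(0,\Sigma_1/\rho)$. The weights in \eqref{est} are consistent by Lemma \ref{kern}(b) and (c). The resulting linear combination has variance $B_K$.

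(ii) If $K=m\le n$, then \eqref{lin} holds with no remainder, by averaging \eqref{hoeff} over internal subsets. The variance of its $k$th term, multiplied by $n$, is
\begin{equation}\label{kvar}
\frac{n(m)_k}{m(n)_k}V_{k,m}(Q).
\end{equation}
This is at most $V_{k,m}(Q)$, so Lemma \ref{kern}(b) makes the tail of the sum uniformly small. The same bound applies to $\widehat\Omega_K$. Truncating at a fixed order and arguing as in (i) gives the claim.

Now assume \eqref{tail} and let $K=\lfloor\alpha n\rfloor$. Choose $\rho'\in(\max(\rho,1),r)$, and take $\alpha<\min(\rho,1)$ with $\rho/(1-\alpha)<\rho'$. For large $n$ and all $l\le K$, we have $(1+\delta')^l(m)_l/(n)_l\le\rho'^{\,l}$. Comparing the decompositions \eqref{hoeff} at $\hP$ and $Q$ gives $g_l^Q=\sum_{k=l}^m\pi_Qg_{k,l}/(k-l)!$. The remainder in \eqref{lin} is therefore minus the sum of the terms of the form \eqref{dec} with $l\le K<k\le m$.

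Put $j=k-l$. By \eqref{ufacts}, the Cauchy--Schwarz inequality and \eqref{tail}, the second moment of such a term is at most
\[
\frac{(1+\delta')^l\delta'^{\,2j}}{l!\,(j!)^2(n)_l}\cdot\frac{k!\,(m)_k}{m}\,Cr^{-k}
\le\frac Cm\,\rho'^{\,l}r^{-k}\Big\{\frac{(\delta'm)^j}{j!}\Big\}^2 .
\]
The $L^2$ norm of the remainder is thus at most $C(K+1)(\rho'/r)^{K/2}e^{\delta'm}$. This is exponentially small in $n$, so \eqref{lin} holds. The trace of \eqref{kvar} is at most $C(\rho'/r)^k$ for $k\le K$, both at $Q$ and at $\hP$. Truncation again completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{holder}]
\emph{Lower bound.} Follow the proof of Theorem \ref{lower} with grid cells and $\delta=n^{-s/d}/(\log n)^2$, which satisfies \eqref{rates}. The cubes have side of order $n^{-1/d}$. On each cube, let $\chi$ be a rescaled copy of a fixed smooth function with values in $[0,1]$. Choose that function to have compact support in the open unit cube and to equal one outside a set of small volume. Then $\|h_\xi\|_{C^s}\le C\delta n^{s/d}=C/(\log n)^2$. Hence every $Q_\xi$ belongs to $\mathcal H_n$ for large $n$, and the proof applies unchanged.

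\emph{The estimator.} Form a histogram from $\lceil n/\log n\rceil$ internal records, with cubes of side of order $n^{-1/(2d)}$. Let $\hP$ be the closest element, in supremum norm, of a finite $1/n$-net of $\mathcal H$. By Bernstein's inequality, $h=dQ_n/d\hP-1$ satisfies $\|h\|_\infty=O_P(n^{-\gamma})$ with $\gamma=\min(s,1)/(5d)$. Also $\|h\|_{C^s}\le C$, because both distributions lie in $\mathcal H$. Choose $K^*\ge K$ with $\gamma(K^*+1)>1/2$.

Take a second grid with side of order $(\log n/n)^{1/d}$. Let $\Pi$ be the $L^2(\hP)$ projection onto functions that are polynomials of degree less than $s$ on each of its cells. Its rank is $o(m)$. It is uniformly bounded in supremum norm, by the equivalence of norms on polynomials and the bounds on $f_\hP$. Thus $h'=(I-\Pi)h$ satisfies $\|h'\|_\infty\le C(\log n/n)^{s/d}$. Put
\[
\bar g_k=g_k^\hP-(I-\Pi)^{\otimes k}g_k^\hP,\qquad
\hat\beta=\hat\beta_K+\sum_{k=K+1}^{K^*}U_n(\bar g_k)/k!,
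\]
where all $U$-statistics use the remaining $n-o(n)$ records. Define $\hat\tau$ by \eqref{est}, with $\hat\beta$ in place of $\hat\beta_K$.

\emph{Bias.} Condition on $\hP$. The kernels $\bar g_k$ are canonical under $\hP$, and
\[
\int\bar g_k\,dQ_n^k=\int g_k^\hP\,h^{\otimes k}d\hP^k-\int g_k^\hP\,h'^{\otimes k}d\hP^k .
\]
By Lemma \ref{kern}(a) and (d), the conditional bias of $\hat\beta$ is $O(\|h\|_\infty^{K^*+1}+\|h'\|_\infty^{K+1})$. This is $o_P(n^{-1/2})$ because $s(K+1)/d>1/2$.

\emph{Variance.} Apply \eqref{ufacts} to $\bar g_k$. For $1\le l<k$, the kernel $\int\bar g_k\,dQ_n^{k-l}$ equals $g_{k,l}-(I-\Pi)^{\otimes l}g'_{k,l}$, where $g'_{k,l}$ is defined with $h'$ in place of $h$. As in the proof of Theorem \ref{upper}(i), its norm is $O(\|h\|_\infty+\|h'\|_\infty)=o_P(1)$.

For $l=k\ge2$, let $\psi$ be a unit vector in $L^2(\hP)$. The Cauchy--Schwarz inequality and Lemma \ref{kern}(a) give
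\[
\int\Big\|\int g_k^\hP\psi(z_1)\,d\hP(z_1)\Big\|^2d\hP^{k-1}
\le\sup_{z_2,\ldots,z_k}\int\|g_k^\hP\|\,d\hP(z_1)\cdot\sup_{z_1}\int\|g_k^\hP\|\,d\hP^{k-1}\le Cm^{k-2}.
\]
Sum this over an orthonormal basis of the range of $\Pi$, and telescope $I-(I-\Pi)^{\otimes k}$. We obtain $\|\bar g_k\|_{(k)}^2\le C\operatorname{rank}(\Pi)/m\to0$.

The centered part of $\hat\beta_K$ is treated as before, so $\hat\beta$ has the expansion \eqref{lin}. Omitting $o(n)$ records changes the sample mean of $\phi$ by $o_P(n^{-1/2})$. The rest of the proof of Theorem \ref{upper}(i) now applies.
\end{proof}

\section{Proof of Proposition \ref{nnprop}}

Balls are closed, and the probability of a ball refers to the distribution of $X$. We take $\delta_0=1/4$.

\emph{Stability.} We may assume $m\ge2k$. Let $R(x)$ be the distance from $x$ to the nearest of $X_{k+1},\ldots,X_m$. Then $\pr\{R(x)\ge t\}\le e^{-cmt^d}$, uniformly over $x$ and $Q\in\U(\delta_0)$. The integrand of $D_k$ at $x$ vanishes if, for some $i\le k$, both $x_i$ and $X_i$ are farther than $R(x)$ from $x$. Hence
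\[
|D_k|\le C\int\prod_{i=1}^k\big[1\{\|x_i-x\|\le R(x)\}+1\{\|X_i-x\|\le R(x)\}\big]dx .
\]
Bound the factors with $2\le i\le l$ by two. Each factor with $i>l$ averages to at most $CR(x)^d$. The integral in Assumption \ref{stab} is then at most
\[
C\int E\Big(\big[1\{\|x_1-x\|\le R(x)\}+R(x)^d\big]R(x)^{d(k-l)}\Big)dx\le Cm^{l-k-1}.
\]
Minkowski's inequality, applied conditionally on $X_1$, also gives $(E|D_1|^4)^{1/4}\le C/m$.

\emph{Resolution.} Take grid cells of diameter $a\le m^{-1/d}$, and use $R(x)$ with $k=1$. Put $t=\|x-X_1\|$. Moving $W_1$ within its cell changes $Y_{(x)}$ only if $|R(x)-t|\le a$. Given $X_1$, this has probability at most $Cma(t+a)^{d-1}\exp\{-cm(t-a)_+^d\}$. Integrating over $x$ shows that $m$ times the change in $b_m$ has mean absolute value at most $Cam^{1/d}$. Its fourth moment is bounded, so its second moment is at most $C(am^{1/d})^{2/3}$. Taking $a$ to be a small multiple of $m^{-1/d}$ proves Assumption \ref{res}.

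\emph{Variance components.} Split $b_m$ into two parts according to $Y=\mu(X)+\{Y-\mu(X)\}$. For the first part, the integrand in the bound on $D_1$ gains a factor equal to the modulus of continuity of $\mu$ at $2R(x)$. Its variance is therefore $o(1/m)$ by the Efron--Stein inequality, and we may keep only the second part.

Let $\mathbb B'$ be the ball centered at $x'$ that passes through $x$, and define $\mathbb B''$ from $x''$ in the same way. The first kernel of the second part is
\[
m\{y-\mu(x)\}\int w(x')\{1-P(\mathbb B')\}^{m-1}dx' .
\]
The substitution $x'=x+\{mf(x)\}^{-1/d}u$ shows that it converges boundedly to $\eta$ at interior points. This gives $\Sigma_{\phi\eta}$.

Next take two samples of size $m$ that share $l=\lfloor tm\rfloor$ records, where $0<t<1$, and are otherwise independent. By \eqref{hoeff}, $m$ times the covariance of their summaries is $\sum_k\{(l)_k/(m)_k\}V_{k,m}(P)$. The residuals are independent and centered given the covariates. Up to $o(1)$, the same quantity therefore equals
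\begin{multline*}
ml\iiint\var(Y\mid X=x)f(x)w(x')w(x'')\{1-P(\mathbb B'\cup\mathbb B'')\}^{l-1}\\
\times\{1-P(\mathbb B')\}^{m-l}\{1-P(\mathbb B'')\}^{m-l}\,dx'\,dx''\,dx .
\end{multline*}
By the same substitution and dominated convergence, this tends to
\[
tP(\eta^2)\iint e^{-\vol(\mathbb B_u)-\vol(\mathbb B_{u'})+t\vol(\mathbb B_u\cap\mathbb B_{u'})}du\,du'
=tP(\eta^2)\,E\,e^{t\vol(\mathbb B_U\cap\mathbb B_{U'})}.
\]
By Lemma \ref{kern}(b), every subsequential limit of $(V_{k,m})_{k\ge1}$ has this generating function. The limits $V_k$ therefore exist and have the stated form.

\emph{The case $\rho>2$.} By monotone convergence, $\sum_k\rho^kV_k$ is given by the last display with $t=\rho$. The exponent in the double integral is continuous and homogeneous of degree $d$. It is positive when $u=u'\ne0$, and hence on an open cone. The integral is infinite.

\emph{The case $\rho<2$.} Fix $r\in(\max(\rho,1),2)$ and $Q\in\U(\delta_0)$. For a function $F$ of $W_2,\ldots,W_m$ with Hoeffding components $F_S$, define the Hilbert norm $\|F\|_r^2=\sum_Sr^{|S|}E_Q(F_S^2)$. Checking one coordinate and taking tensor products gives
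\[
\|F\|_r^2=\iint F(\mathbf z)F(\mathbf z')\prod_{i=2}^m\mathcal K(dz_i,dz_i'),\qquad
\mathcal K=rQ_{\rm diag}+(1-r)Q\otimes Q,
\]
where $Q_{\rm diag}$ is the law of $(W,W)$ for $W\sim Q$. Subtracting a function of $W_2,\ldots,W_m$ from $b_m$ does not affect the components that involve $W_1$. By symmetry,
\begin{equation}\label{rnorm}
\sum_kkr^{k-1}V_{k,m}(Q)\le m^2\sup_z\|b_m(z,\cdot)-b_{m-1}(\cdot)\|_r^2 .
\end{equation}
For $z=(x,y)$, the difference on the right is almost surely $\int w(x')F_{x'}\,dx'$, where
\[
F_{x'}=1\{\text{none of }X_2,\ldots,X_m\text{ lies in }\mathbb B'\}\,(y-Y_{(x')}),
\]
and the nearest neighbor is taken among records $2,\ldots,m$.

Divide the complement of $\mathbb B'$ into concentric shells of $Q$-probability $1/m$, the last possibly smaller. Write $F_{x'}=\sum_{i\ge0}F_{x',i}$ according to the shell that contains the nearest neighbor. The function $F_{x',i}$ is bounded. It vanishes if any record lies inside shell $i$, a region of probability $a_i=Q(\mathbb B')+i/m$. It does not distinguish between records that lie outside shell $i$, so we may collapse the outer region to a single point.

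Let $1-a\le1-a_i$ be the probability of the outer region. Then $\mathcal K$ gives the pair of outer points the nonnegative mass
\[
(1-a)\{1+(r-1)a\}\le e^{-(2-r)a_i}.
\]
The pairs with a member in the shell have total variation at most $C/m$. Hence
\[
\|F_{x',i}\|_r^2\le C\{e^{-(2-r)a_i}+C/m\}^{m-1}\le Ce^{-(2-r)ma_i}.
\]
Summing the norms over $i$ gives $\|F_{x'}\|_r\le C\exp(-cm\|x'-x\|^d)$. By Minkowski's inequality, the norm in \eqref{rnorm} is at most $C/m$. This proves \eqref{tail}. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

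Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.

Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. \emph{J. Amer. Statist. Assoc.} 111, 107--117.

Dai, C.-S. and Shao, J. (2026). Fused multinomial logistic regression utilizing summary-level external machine-learning information. arXiv:2604.03939.

Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11, 739--745.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.

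Gouri\'eroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. \emph{J. Appl. Econometrics} 8, S85--S118.

Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. \emph{Biometrika} 110, 1041--1054.

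Qin, J. (2000). Combining parametric and empirical likelihoods. \emph{Biometrika} 87, 484--490.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} 118, 1151--1261.

Shearer, J. B. (1985). On a problem of Spencer. \emph{Combinatorica} 5, 241--245.

Tang, Y., Yan, X. and Ma, Y. (2026). A rate-adaptive estimator using external data. arXiv:2612.05030.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 100--113.

Xu, Z., Shojaie, A. and Witten, D. (2026). Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554.

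Zhang, H., Deng, L., Schiffman, M., Qin, J. and Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. \emph{Biometrika} 107, 689--703.

\endgroup
\end{document}
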